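# Federated Meta-Learning Asymptotics: how many inner steps a federation can afford

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-dimensional linear model of Cheng, Chadha and Duchi, federated meta-learning with one inner gradient step has the same limiting test loss as fine-tuned Federated Averaging. The clients in that comparison go on to personalize with many steps. We ask what happens when the meta-learning objective also uses many steps, and answer the question exactly for isotropic Gaussian features. With $m$ clients of equal size in dimension $d$, meta-learning falls behind once the number of steps reaches the order $\min(m,d)^{2/3}\log^{1/3}(e+m/d)$. Far beyond that scale its loss diverges. We compute the limiting loss throughout the transition: it is given by Fermi–Dirac integrals when $m\ll d$ and has a sharp threshold when $m\gg d$. If sample sizes differ, the worst-case threshold drops to an explicit multiple of $\log m$. Federated Averaging is unaffected for every number of local steps.

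## 1 Introduction

In personalized federated learning, $m$ clients with empirical risks $\hat L_1,\dots,\hat L_m$ fit a shared model, which each client then adapts to its own data. Fine-tuned Federated Averaging (FTFA) minimizes the average risk [MMR+17] and then runs local gradient descent. Federated model-agnostic meta-learning (MAML-FL) [FAL17, FMO20] instead trains the shared model for the adaptation that follows. Let $\mathrm{GD}_j^k(\theta)$ be the result of $k$ gradient steps of size $\alpha$ on $\hat L_j$, started at $\theta$. The shared model is then

$$
\hat\theta_0=\arg\min_\theta\ \frac1m\sum_{j=1}^m \hat L_j\big(\mathrm{GD}_j^k(\theta)\big).\tag{1}
$$

Cheng, Chadha and Duchi [CCD21] prove that FTFA and MAML-FL have equal limiting test loss in overparameterized linear regression. Their theorem takes $k=1$ in (1) but runs personalization to convergence. MAML-FL is therefore trained for one procedure and tested with another, and one might hope that removing the mismatch breaks the tie in its favor.

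The tie breaks the other way. After many steps, training error remains only in each client's slowest directions. Objective (1) effectively discards all other measurements, and when about $d$ are left, the shared model interpolates them. It stays unbiased, but its variance blows up.

**Contributions:**

1. **A general risk formula** (Sec. 3). We compute the test loss of methods that weight client data by their eigenvalues, with no bound on the ratios of the weights.
2. **The phase diagram of MAML-FL** (Sec. 4.1). For clients of equal size we find the critical number of steps and the exact limiting loss, at every relative growth of $m$ and $d$ with $\log m=o(d)$.
3. **A logarithmic threshold for unequal clients** (Sec. 4.2). Past an explicit multiple of $\log m$ steps, a bounded number of clients with *more* data can make the loss of every other client diverge.

**Related Work.** The closest results are Theorem 3 of [CCD21] and the analysis of Bai et al. [BCZ+21]. The latter use the same data for adaptation and evaluation, as (1) does, with a ridge inner solver and noiseless isotropic Gaussian data. For $m\gtrsim d$ they obtain error of order $1/m$, with a better constant than sample splitting gives. Our results show that a gradient descent inner solver behaves very differently.

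Risk calculations for one-step MAML with held-out data appear in [Ber21, CLC22]. Ji, Yang and Liang [JYL22] prove optimization guarantees for multi-step MAML with stepsize of order $1/k$. Nichol, Achiam and Schulman [NAS18] observe empirically that first-order MAML deteriorates when it reuses its inner-loop data. We know of no earlier result relating the admissible number of steps to the number of clients.

The description of local update methods as polynomial reweightings of a quadratic loss is due to Charles and Konečný [CK21]. For independent observations in the proportional regime, formulas like (6) below are known for weighted least squares [EKP18, DL19]. Here the observations are dependent eigenvectors, their number is much larger than $d$, and their weights are exponentially unequal.

## 2 The Linear Model

We use the model of [CCD21] with isotropic Gaussian features. Client $j$ observes

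$$
y_j=X_j\theta_j^\star+\xi_j,\qquad X_j\in\mathbb R^{n_j\times d},\qquad \theta_j^\star=\theta_0^\star+\Delta_j .
$$

The entries of $X_j$ are i.i.d. $N(0,1)$. The vector $\Delta_j$ has mean zero and norm $r_j$, and its law is otherwise arbitrary. The entries of $\xi_j$ are i.i.d. with mean zero and variance $\sigma_j^2$. All these variables are independent. Writing $X$ for all the features, the empirical risk and the test loss are

$$
\hat L_j(\theta)=\frac1{2n_j}\|X_j\theta-y_j\|^2,\qquad L_i(\hat\theta_i\mid X)=\mathbb E\big[\|\hat\theta_i-\theta_i^\star\|^2\mid X\big].
$$

**Assumption 1.** As $m\to\infty$, we have $d\to\infty$ and $\log m=o(d)$. The ratios $\gamma_j=d/n_j$ lie, up to a uniform $o(1)$, in a fixed interval $[\gamma_{\min},\gamma_{\max}]\subset(1,\infty)$. The numbers $r_j$, $\sigma_j$ and $1/\sigma_j$ are uniformly bounded.

Set $s_\pm(\gamma)=(\sqrt\gamma\pm1)^2$. The nonzero eigenvalues of $X_j^TX_j/n_j$ follow the Marchenko–Pastur law with parameter $\gamma_j$. We write $\mathrm{MP}_\gamma$ for its distribution function, whose density on $[s_-,s_+]$ is $\sqrt{(s-s_-)(s_+-s)}/(2\pi s)$.

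**Assumption 2.** The stepsize is fixed, with $0<\alpha<1/s_+(\gamma_{\max})$.

Both assumptions hold throughout. In particular, with probability tending to one, every client's gradient descent is stable.

## 3 Fine-tuning a spectrally weighted global model

### 3.1 Spectral methods

Let $(s_a,u_a)$ range over the nonzero eigenvalues and unit eigenvectors of all the matrices $X_j^TX_j/n_j$. Write $a\in j$ when the pair belongs to client $j$, and in that case put $\beta_a=u_a^TX_j^\dagger y_j$. Then

$$
\hat L_j(\theta)=\frac12\sum_{a\in j}s_a(u_a^T\theta-\beta_a)^2,
$$

and a gradient step multiplies the $a$th residual by $1-\alpha s_a$.

A *spectral method* has positive weights $w_a$ depending only on the eigenvalues, and a filter $\phi$ with values in $[0,1]$. Both may vary with $m$. It returns

$$
\hat\theta_0=\arg\min_\theta\sum_aw_a(u_a^T\theta-\beta_a)^2,\tag{2}
$$

$$
\hat\theta_i=\hat\theta_0+\sum_{a\in i}\phi(s_a)(\beta_a-u_a^T\hat\theta_0)u_a.\tag{3}
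$$

The minimizers or fixed points of the usual algorithms, with equal client weights, have the form (2) with $w_a=w(s_a)$:

| Global method | $w(s)$ |
|---|---|
| Average risk | $s$ |
| FedAvg with $k$ local steps, or Reptile | $1-(1-\alpha s)^k$ |
| pFedMe with penalty $\lambda$ [DTN20] | $s/(s+\lambda)$ |
| MAML-FL, objective (1) | $s(1-\alpha s)^{2k}$ |
| First-order MAML-FL | $s(1-\alpha s)^k$ |

In (3), fine-tuning to convergence is $\phi=1$, ridge fine-tuning is $\phi(s)=s/(s+\lambda)$, and $k$ gradient steps give $\phi(s)=1-(1-\alpha s)^k$.

### 3.2 Test loss

Define the *leverages*

$$
h_a=\frac{gw_a}{1+gw_a},\qquad\text{where } g>0 \text{ solves }\sum_ah_a=d.\tag{4}
$$

The loss depends on them through

$$
\varepsilon_j=\frac1d\sum_{a\in j}h_a,\qquad \delta=\frac1d\sum_ah_a(1-h_a),\tag{5}
$$

$$
v=\frac1{\delta d}\sum_j\sum_{a\in j}h_a^2\Big(r_j^2+\frac{\gamma_j\sigma_j^2}{s_a}\Big).\tag{6}
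$$

Here $\varepsilon_j$ is client $j$'s share of the fit. The number $\delta$ is near $1$ when the fit averages many measurements, and near $0$ when it interpolates $d$ of them. Finally, let

$$
\mathcal L_i(x)=\frac xd\Big(d-n_i+\sum_{a\in i}(1-\phi(s_a))^2\Big)+\frac{\sigma_i^2}{n_i}\sum_{a\in i}\frac{\phi(s_a)^2}{s_a}.
$$

Up to $o_P(1)$, this is the loss of fine-tuning from an independent point at mean squared distance $x$ from $\theta_i^\star$. For $\phi=1$ it equals $x(1-1/\gamma_i)+\sigma_i^2/(\gamma_i-1)+o_P(1)$, as in [HMRT22, CCD21].

**Theorem 1.** *Consider any spectral method and any client $i$.*

*(a) Suppose that $\max_j\varepsilon_j\xrightarrow{p}0$, and that $\mathbb P(\delta\ge\delta_0)\to1$ for some $\delta_0>0$. Then*

$$
\mathbb E\big[\|\hat\theta_0-\theta_0^\star\|^2\mid X\big]=v+o_P(1),\qquad L_i(\hat\theta_i\mid X)=\mathcal L_i(r_i^2+v)+o_P(1).
$$

*(b) If $\delta\xrightarrow{p}0$ and $\varepsilon_i\xrightarrow{p}0$, then $L_i(\hat\theta_i\mid X)\xrightarrow{p}\infty$.*

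We say that a global method *ties* if $L_i(\hat\theta_i\mid X)=\mathcal L_i(r_i^2)+o_P(1)$ for each client and filter. This is the loss obtained by fine-tuning from $\theta_0^\star$ itself.

**Corollary 1.** *If $\delta\xrightarrow{p}1$, then $v\xrightarrow{p}0$ and the method ties. This holds for the average risk, for FedAvg with any sequence of local step counts, for pFedMe with any sequence of penalties, and for MAML-FL with bounded $k$.*

## 4 Meta-learning with many inner steps

### 4.1 Clients of equal size

Suppose that all clients have the same $n$, $r$ and $\sigma$, with $r,\sigma$ fixed and $\gamma=d/n$ convergent. In limits we use the same symbols for limiting values. Put

$$
\kappa=\frac{\gamma^{1/4}}{s_-},\qquad \nu=r^2+\frac{\gamma\sigma^2}{s_-},\qquad
\ell(\mu)=\begin{cases}\mu^{2/3},&\mu\le1,\\ (1+\frac32\log\mu)^{1/3},&\mu\ge1.\end{cases}
$$

The critical number of steps is

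$$
k_*=\frac{1-\alpha s_-}{2\alpha}\,(\kappa n)^{2/3}\,\ell(m/d).\tag{7}
$$

We need two special functions. The first is the Fermi–Dirac integral

$$
f_p(z)=\frac1{\Gamma(p)}\int_0^\infty\frac{y^{p-1}}{1+e^y/z}\,dy .
$$

The second is $\mathcal A(y)$, the expected number of points in $[-y,\infty)$ of the $\beta=1$ Airy point process, whose top point has the real Tracy–Widom law.

**Theorem 2.** *Suppose that $m/d\to\mu\in[0,\infty]$ and $k/k_*\to\tau\in[0,\infty]$. Consider MAML-FL followed by any filter. If $\tau=\infty$, then $L_i(\hat\theta_i\mid X)\xrightarrow{p}\infty$. Otherwise*

$$
L_i(\hat\theta_i\mid X)=\mathcal L_i\big(r^2+\nu\Psi_\mu(\tau)\big)+o_P(1),
$$

*where $\Psi_\mu(0)=0$ and, for $\tau>0$, the following formulas hold.*

*(a) For $\mu=0$,*

$$
\Psi_0(\tau)=\frac{f_{3/2}(z)}{f_{1/2}(z)}-1,\qquad\text{where } f_{3/2}(z)=2\sqrt\pi\,\tau^{3/2}.
$$

*(b) For $0<\mu<\infty$, we have $\Psi_\mu(\tau)=J_2(z)/(1-J_2(z))$, where $z$ solves $J_1(z)=1$ and*

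$$
J_p(z)=\mu\int\big(1+e^{\tau\ell(\mu)y}/z\big)^{-p}\,d\mathcal A(y).
$$

*(c) For $\mu=\infty$, we have $\Psi_\infty(\tau)=(\tau-1)_+$.*

In particular, let $k\to\infty$ and personalize with the same $k$ steps that appear in (1). Then

$$
L_i(\hat\theta_i\mid X)\xrightarrow{p}\underbrace{r^2\Big(1-\frac1\gamma\Big)+\frac{\sigma^2}{\gamma-1}}_{\text{loss of FTFA}}+\Big(1-\frac1\gamma\Big)\nu\Psi_\mu(\tau).
$$

When $m=O(d)$, MAML-FL therefore ties if and only if $k=o(m^{2/3})$. Clients beyond the first $d$ help very little: polynomially many support only $O(d^{2/3}\log^{1/3}d)$ steps.

Training without collaboration means fine-tuning from the origin, which has loss $\mathcal L_i(r^2+\|\theta_0^\star\|^2)+o_P(1)$ for fixed $\|\theta_0^\star\|$. So MAML-FL is worse than not collaborating once $\nu\Psi_\mu(\tau)>\|\theta_0^\star\|^2$.

The leverages (4) can be read as the occupation numbers of $d$ fermions at temperature proportional to $1/k$. Case (a) is then an ideal Fermi gas. In case (c) the fit rests on rare eigenvalues below $s_-$, and the threshold is analogous to freezing in the random energy model [Der81].

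### 4.2 Clients of unequal size

A client with more data has a lower edge $s_-(\gamma_j)$, so (1) weights it exponentially more heavily. For $\gamma_{\min}<\gamma_{\max}$, define

$$
\rho=\frac{1-\alpha s_-(\gamma_{\min})}{1-\alpha s_-(\gamma_{\max})}>1,\qquad k_c=\frac{\log m}{2\log\rho}.
$$

**Theorem 3.** *(a) If $\limsup k/k_c<1$, then MAML-FL ties in every federation satisfying Assumption 1.*

*(b) If $\liminf k/k_c>1$, there is a constant $m_0$ with the following property. Let $m_0$ clients have a common ratio tending to $\gamma_{\min}$, and let the others have a common ratio tending to $\gamma_{\max}$. Then $L_i(\hat\theta_i\mid X)\xrightarrow{p}\infty$ for each of the other clients, whatever its filter.*

For example, $\gamma_{\min}=2$, $\gamma_{\max}=16$ and $\alpha=1/30$ give $k_c\approx1.4\log m$.

**Remark.** The proofs allow real $k$, so both theorems hold for first-order MAML-FL with the thresholds doubled. As in [CCD21], we study the exact minimizer of an objective that adapts and evaluates on the same sample. We make no claim about held-out evaluation, regularization or early stopping of the outer problem, or other feature distributions.

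## 5 Proofs

### 5.1 Additional notation

We write $\operatorname{ntr}B=\operatorname{tr}(B)/d$, use $\|\cdot\|$ for the operator norm, and abbreviate "with probability tending to one" to *whp*. The constants $c,C>0$ do not depend on $m$.

Let $U_j$ have columns $(u_a)_{a\in j}$. Give the eigenvectors independent random signs. Conditionally on all eigenvalues, the $U_j$ are then independent uniform orthonormal frames.

In Lemmas 1 and 2 and in the proof of Theorem 1, we condition on the eigenvalues and scale the weights so that $g=1$. Set $\varepsilon=\max_j\varepsilon_j$, $W_j=\operatorname{diag}(w_a)_{a\in j}$, $\Lambda_j=\operatorname{diag}(h_a)_{a\in j}$, and

$$
H=\sum_jU_jW_jU_j^T,\quad G=H^{-1},\quad G_j=(H-U_jW_jU_j^T)^{-1},\quad V_j=GU_jW_j.
$$

These inverses exist almost surely for large $m$. The global error is

$$
e=\hat\theta_0-\theta_0^\star=\sum_jV_j\zeta_j,\qquad \zeta_j=(\beta_a-u_a^T\theta_0^\star)_{a\in j}.
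$$

Given $X$, the $\zeta_j$ are independent and centered, with covariances

$$
\Gamma_j=U_j^TC_jU_j+\operatorname{diag}\Big(\frac{\sigma_j^2}{n_js_a}\Big)_{a\in j},\qquad C_j=\operatorname{Cov}\Delta_j,\quad\operatorname{tr}C_j=r_j^2.\tag{8}
$$

For a uniform unit vector $u$ and a symmetric matrix $B$, we use the standard bounds

$$
\operatorname{Var}(u^TBu)\le\frac{2\operatorname{tr}B^2}{d^2},\qquad \mathbb P\big(|u^TBu-\operatorname{ntr}B|>x\|B\|\big)\le2e^{-cdx^2}.\tag{9}
$$

If $B$ is bounded and orthogonally invariant, and $D\succeq0$ is independent of $B$, then diagonalizing $D$ and applying (9) gives

$$
\operatorname{tr}(BD)=(\operatorname{ntr}B+o_P(1))\operatorname{tr}D.\tag{10}
$$

### 5.2 Some useful results from previous work

Here $Z$ is an $n\times d$ real standard Gaussian matrix with $n\le d$. In (R3) and (R4), the ratio $\gamma=d/n$ stays in a compact subset of $(1,\infty)$.

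**(R1)** [DS01] With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt n+x$ of $\sqrt d$.

**(R2)** [FR01] Superimpose the eigenvalues of $ZZ^T$ and those of an independent real Wishart matrix with dimensions $(n+1,d+1)$. The even-numbered points have the law of the eigenvalues of a complex Wishart matrix with dimensions $(n,d)$.

**(R3)** [GT05] For that complex matrix, the expected number of eigenvalues below $nx$ is $n\mathrm{MP}_\gamma(x)+O(1)$, uniformly in $x$.

**(R4)** [FS10, Theorems I.1.1 and I.2.2] If $s_a$ are the eigenvalues of $ZZ^T/n$, the points $(\kappa n)^{2/3}(s_--s_a)$ converge in distribution to the $\beta=1$ Airy point process. The convergence includes counts in half-lines $[-y,\infty)$. The limit has atomless intensity, and its top point has full support.

**(R5)** [KR80] If a density on $\mathbb R^n$ satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then any two increasing square-integrable functions have nonnegative covariance under it.

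We also use the following consequence of $\log m=o(d)$.

**(R6)** Fix $\eta>0$ and a deterministic sequence $x$. Whp, for all clients $j$ simultaneously, the eigenvalues lie within $\eta$ of $[s_-(\gamma_j),s_+(\gamma_j)]$, and the fraction below $x$ is within $\eta$ of $\mathrm{MP}_{\gamma_j}(x)$.

The first claim follows from (R1). The second follows from the Marchenko–Pastur theorem and the bounded differences inequality, because replacing one row changes a count by at most two. Each failure probability is $e^{-\Omega(d)}$, so a union bound applies.

### 5.3 Useful lemmas

**Lemma 1.** *If $\delta\ge\delta_0>0$ and $\varepsilon\to0$, then $\max_j\|G_j\|\le C$ whp, and $\operatorname{ntr}G\ge\delta_0^3/20$.*

*Proof.* Partition the clients greedily into at most $8/\delta_0+1$ groups, each with total share at most $\delta_0/4$. For the first claim it suffices to bound $\lambda_{\min}(H')$ below, where $H'$ omits one group from $H$.

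The numbers $\pi_a=\min(2w_a,1)$ satisfy $h_a+h_a(1-h_a)\le\pi_a\le3h_a$. Their sum outside the omitted group is therefore at least $N_0=\lfloor(1+\delta_0/4)d\rfloor$. A vector with entries in $[0,1]$ and sum $N_0$ is a convex combination of indicators of sets of size $N_0$. So there is a random set $S$ of $N_0$ remaining indices, independent of $U=(U_j)_j$, with $\mathbb P(a\in S)\le\pi_a$.

Let $S_j$ be client $j$'s part of $S$. Given $S$, take independent $|S_j|\times|S_j|$ Wishart matrices $\Omega_j$ with $d$ degrees of freedom and mean $I$. By the polar decomposition, $U_{S_j}\Omega_j^{1/2}$ has i.i.d. $N(0,1/d)$ entries. Hence $K=\sum_jU_{S_j}\Omega_jU_{S_j}^T$ satisfies $\lambda_{\min}(K)\ge c$ whp, by (R1). Also $\mathbb E[K\mid U]\preceq2H'$. Concavity of $\lambda_{\min}$ gives

$$
2\lambda_{\min}(H')\ge c\,\mathbb P(\lambda_{\min}(K)\ge c\mid U)\xrightarrow{p}c.
$$

For the second claim, call $a$ heavy if $w_a>4/\delta$. Heavy indices contribute at most $\delta d/4$ to $\sum h_a(1-h_a)$, so the others have total leverage at least $3\delta d/4$. The number of heavy indices is thus at most $(1+\delta/4)(1-3\delta/4)d\le(1-\delta/2)d$. The other weights sum to at most $5d/\delta$.

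Choose $p\ge\delta d/2$ orthonormal vectors $x_l$ orthogonal to all heavy $u_a$. Then

$$
\operatorname{tr}G\ge\sum_{l=1}^p\frac1{x_l^THx_l}\ge\frac{p^2}{5d/\delta}\ge\frac{\delta^3d}{20}.\qquad\square
$$

**Lemma 2.** *Suppose $\varepsilon\to0$. Let $B_j$ be symmetric and independent of $U_j$, with $\|B_j\|\le C$. Then*

$$
\max_j\big\|\Lambda_j^{1/2}U_j^TB_jU_j\Lambda_j^{1/2}-(\operatorname{ntr}B_j)\Lambda_j\big\|\xrightarrow{p}0,\qquad
\frac1d\sum_j\sum_{a\in j}h_a|u_a^TB_ju_a-\operatorname{ntr}B_j|\xrightarrow{p}0.
$$

*Proof.* The second expression has mean $O(d^{-1/2})$ by (9). For the first, fix $\eta>0$. Each client has at most $\varepsilon d/\eta$ indices with $h_a\ge\eta$, and at most $d/\eta$ clients have any. Apply (9) on a $1/4$-net for each corresponding block. The probability that some block has norm above $\eta$ is at most

$$
(2d/\eta)\,9^{\varepsilon d/\eta}e^{-c\eta^2d}\to0.
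$$

The remaining rows and columns contribute $O(\sqrt\eta)$ to the norm. Let $\eta\downarrow0$. $\square$

The last lemma concerns a single client with convergent ratio $\gamma$. Let $N(s)$ count its nonzero eigenvalues that are at most $s$, and put $\mathcal N=\mathbb EN$. Call a sequence $x>0$ *moderate* if $x\to0$ and $nx^{3/2}\to\infty$.

**Lemma 3.** *(a) Uniformly in $s$, $\mathcal N(s)=n\mathrm{MP}_\gamma(s)+O(1)$.*

*(b) For each $y$, $\mathcal N(s_-+y(\kappa n)^{-2/3})\to\mathcal A(y)$. The function $\mathcal A$ is continuous, vanishes at $-\infty$, and equals $\frac2{3\pi}y_+^{3/2}+O(1)$.*

*(c) Let $x_0$ be moderate, $s_0=s_--x_0$ and $b=\kappa n\sqrt{x_0}$. Then*

$$
\log\mathcal N(s_0)\sim-\tfrac23\kappa nx_0^{3/2},\qquad \frac{\mathcal N(s_0+y/b)}{\mathcal N(s_0)}\to e^y\quad(y\in\mathbb R).
$$

*For each $\eta>0$, this ratio is eventually at most $C_\eta e^{(1+\eta)y}$ for all $y\ge0$.*

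*Proof.* **Step 1: interlacing.** Rotate $\mathbb R^d$ so that the first row of $Z$ lies along the first axis. Then $ZZ^T$ is $\operatorname{diag}(0,Z'Z'^T)$ plus a positive semidefinite matrix of rank one, where $Z'$ is $(n-1)\times(d-1)$ standard Gaussian. The counting function $N'$ of $Z'Z'^T/n$ therefore satisfies

$$
N'\le N\le N'+1.\tag{11}
$$

Apply this with dimensions $(n+1,d+1)$. By (R2), the real and complex mean counts differ by $O(1)$, so (R3) gives (a). This way of passing from complex to real matrices is standard; see [Dal13].

**Step 2: repulsion.** Put $q=d-n$ and $F(s)=\mathbb P(N(s)\ge1)$. The ordered eigenvalues have density proportional to

$$
\prod_as_a^{(q-1)/2}e^{-ns_a/2}\prod_{a<a'}(s_{a'}-s_a)_+ .\tag{12}
$$

Each factor satisfies the condition in (R5), so the product does too. Given $s_1$, the other eigenvalues have the law of those of $Z'Z'^T/n$, tilted by the increasing function $\prod_{a\ge2}(s_a-s_1)_+$. By (R5) and (11),

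$$
\mathbb P(N(s)\ge p+1\mid s_1)\le\mathbb P(N'(s)\ge p)\le\mathbb P(N(s)\ge p).
$$

Integrating over $s_1\le s$ and iterating gives $\mathbb P(N(s)\ge p)\le F(s)^p$. With $\Phi(s)=\mathbb P(N(s)\text{ is odd})$, it follows that

$$
F-F^2\le\Phi\le F\le\mathcal N\le\frac F{1-F}.\tag{13}
$$

The geometric tail bound makes the counts in (R4) uniformly integrable. Together with (a) and (13), this proves (b). By (R4) and (13), we also have $\Phi\sim\mathcal N$ at $s_--x$ for every moderate $x$.

**Step 3: an exact formula for $\Phi$.** We use signs to cancel the absolute values in the unordered eigenvalue density, a device used for another ensemble in [TZ14]. Almost surely,

$$
\mathbf 1\{N(s)\text{ odd}\}=\sum_a\mathbf 1\{s_a\le s\}\prod_{a'\ne a}\operatorname{sgn}(s_{a'}-s_a).
$$

Integrating against the symmetrized form of (12) shows that $\Phi'(s)$ is a positive multiple of

$$
s^{(q-1)/2}e^{-ns/2}\,\mathbb E\det(Z'Z'^T-nsI).
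$$

By Cauchy–Binet, the expectation equals $(n-1)!\,L_{n-1}^{(q)}(ns)$, where $L^{(q)}_{n-1}$ is the Laguerre polynomial. Thus $\Phi'(s)$ is a positive multiple of $Y(s)/s$, where

$$
Y(s)=s^{(q+1)/2}e^{-ns/2}L_{n-1}^{(q)}(ns).
$$

Laguerre's differential equation gives $Y''=QY$, with

$$
Q(s)=\frac{n^2}4-\frac{n(d+n-1)}{2s}+\frac{q^2-1}{4s^2}
=\frac{n^2}{4s^2}\Big[(s_--s)(s_+-s)+\frac{2s}n-\frac1{n^2}\Big].
$$

**Step 4: the logarithmic derivative.** For large $n$, on $(0,s_-]$ the function $Q$ is decreasing and $s^2Q(s)\ge cn$. Both $Y$ and $Y'$ are positive just to the right of zero, so they remain positive on this interval.

The function $Y'^2-QY^2$ vanishes at zero and has derivative $-Q'Y^2\ge0$. Hence $\omega=Y'/Y$ satisfies $\omega\ge\sqrt Q$. Since $\omega'=Q-\omega^2$, the function $\omega$ is nonincreasing.

On $[s-l,s]$, put $\bar\omega=\omega-\sqrt{Q(s-l)}$. If $\bar\omega(s)>0$, then $\bar\omega'\le-\bar\omega^2$ throughout this interval, so $\bar\omega(s)\le1/l$. Therefore

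$$
\sqrt{Q(s)}\le\omega(s)\le\sqrt{Q(s-l)}+1/l.
$$

Take $s=s_--x$ with $x$ moderate, and take $l=o(x)$ with $ln\sqrt x\to\infty$. Since $Q(s_--x)\sim\kappa^2n^2x$, we obtain $\omega(s)\sim\kappa n\sqrt x$. The same estimate holds at $s-l$, because $x+l$ is moderate.

Next, $(\log\Phi')'=\omega-1/s=(1-o(1))\omega$ uniformly on $(0,s_-]$. Integrating and using monotonicity of $\omega$ gives

$$
\frac{1-e^{-l\omega(s-l)}}{\omega(s-l)}\le\frac{\Phi(s)}{\Phi'(s)}\le\frac{1+o(1)}{\omega(s)}.
$$

Consequently

$$
(\log\Phi)'(s_--x)\sim\kappa n\sqrt x\qquad\text{for every moderate }x.\tag{14}
$$

**Step 5: proof of (c).** Since $1/b=o(x_0)$, the ratio limit follows from (14) and $\Phi\sim\mathcal N$.

Fix $\eta>0$. There is a constant $K$ such that, eventually, (14) holds with relative error at most $\eta$ throughout $Kn^{-2/3}\le x\le x_0$. Otherwise a moderate subsequence would violate (14). At $s_K=s_--Kn^{-2/3}$, both $\Phi$ and $1-F$ are bounded away from zero, by (R4) and (13). Integrating (14) from $s_0$ to $s_K$ and letting $\eta\downarrow0$ gives the logarithmic asymptotics.

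The same integration and (13) give

$$
\mathcal N(s)\le C\mathcal N(s_0)e^{(1+\eta)b(s-s_0)}\qquad(s_0\le s\le s_K).
$$

For $s>s_K$, part (a) and $b\gg n^{2/3}$ give

$$
\mathcal N(s)\le C\big(1+n(s-s_K)^{3/2}\big)\le C'\mathcal N(s_K)e^{b(s-s_K)}.
$$

Together these prove the last assertion. $\square$

### 5.4 Proof of Theorem 1

By (R6) and passage to almost surely convergent subsequences, we may treat the eigenvalues as deterministic. They lie in a fixed compact subset of $(0,\infty)$ and satisfy the hypotheses of the relevant part.

> **Outline for part (a).** Steps 1 and 2 identify $\operatorname{ntr}G$ and $\operatorname{ntr}G^2$ by leaving out one client. Step 3 computes the global error. Step 4 separates that error from client $i$'s data.

**Step 1.** For $p=1,2$, put $Y_j^{(p)}=\Lambda_j^{1/2}U_j^TG_j^pU_j\Lambda_j^{1/2}$, and let $T_j=(I-\Lambda_j+Y_j^{(1)})^{-1}$. Since $\Lambda_jW_j^{-1}=I-\Lambda_j$, the Woodbury identity gives

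$$
V_j=G_jU_j\Lambda_j^{1/2}T_j\Lambda_j^{1/2},\qquad \operatorname{tr}(G_j-G)=\operatorname{tr}(T_jY_j^{(2)}).\tag{15}
$$

Apply Lemma 2 with $B_j=G_j^p\mathbf 1\{\|G_j\|\le C\}$, and use Lemma 1. Uniformly in $j$ and in operator norm,

$$
Y_j^{(p)}=(\operatorname{ntr}G_j^p)\Lambda_j+o_P(1).
$$

These matrices are positive semidefinite, and whp $\operatorname{tr}Y_j^{(p)}\le C\varepsilon_jd$. Since $\operatorname{ntr}G_j\ge\operatorname{ntr}G\ge c$, the $T_j$ are uniformly bounded whp. So (15) gives $\operatorname{ntr}G_j^p=\operatorname{ntr}G^p+O(\varepsilon)$ whp. Writing $\bar g=\operatorname{ntr}G$, we conclude that

$$
T_j=(I-\Lambda_j+\bar g\Lambda_j)^{-1}+o_P(1).
$$

Because $\sum_j\operatorname{tr}Y_j^{(p)}=O_P(d)$, this approximation costs $o_P(d)$ in the sums below. By the second part of Lemma 2,

$$
d=\operatorname{tr}(GH)=\sum_j\operatorname{tr}(Y_j^{(1)}T_j)=\sum_a\frac{\bar gh_a}{1-h_a+\bar gh_a}+o_P(d).
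$$

Subtracting $\sum h_a=d$ yields

$$
(\bar g-1)\sum_a\frac{h_a(1-h_a)}{1-h_a+\bar gh_a}=o_P(d).
$$

The sum is at least $\delta_0d/\max(1,\bar g)$. Hence $\bar g\xrightarrow{p}1$ and $T_j=I+o_P(1)$.

**Step 2.** In the same way,

$$
\operatorname{tr}G=\sum_j\operatorname{tr}(V_jW_j^{-1}V_j^T)=\sum_j\operatorname{tr}\big((I-\Lambda_j)T_jY_j^{(2)}T_j\big)=\delta d\operatorname{ntr}G^2+o_P(d).
$$

Thus $\operatorname{ntr}G^2=1/\delta+o_P(1)$. By (15), uniformly in $j$,

$$
V_j^TV_j=\Lambda_j^{1/2}\big(\Lambda_j/\delta+o_P(1)\big)\Lambda_j^{1/2}.\tag{16}
$$

**Step 3.** Write $\Gamma_{aa}$ for the diagonal entries in (8). By (16),

$$
\mathbb E[\|e\|^2\mid X]=\sum_j\operatorname{tr}(V_j^TV_j\Gamma_j)=\frac1\delta\sum_ah_a^2\Gamma_{aa}+o_P\Big(\sum_ah_a\Gamma_{aa}\Big).
$$

For $a\in j$, the mean of $\Gamma_{aa}$ is $(r_j^2+\gamma_j\sigma_j^2/s_a)/d$. The remainder is therefore $o_P(1)$, and the main term has mean $v$.

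By (9), each $\Gamma_{aa}$ has standard deviation $O(1/d)$. Client $j$'s contribution to the main term thus has standard deviation $O(\varepsilon_j)$. The clients are independent, so the variance is $O(\sum_j\varepsilon_j^2)=O(\varepsilon)$. This proves the first formula.

**Step 4.** Let $e'=G_i\sum_{j\ne i}U_jW_j\zeta_j$ be the global error without client $i$. Its covariance $D=\operatorname{Cov}(e'\mid X)$ is independent of $U_i$. The normal equations give $e-e'=V_i(\zeta_i-U_i^Te')$. By (16), whp,

$$
\mathbb E[\|e-e'\|^2\mid X]\le C\sum_{a\in i}h_a(\Gamma_{aa}+u_a^TDu_a)=O_P(\varepsilon)(1+\operatorname{tr}D),
$$

where the last step averages over $U_i$. Step 3 and the triangle inequality now show that $\operatorname{tr}D=v+o_P(1)$ and that the left side is $o_P(1)$.

Put $R=I-\sum_{a\in i}\phi(s_a)u_au_a^T$. By (3),

$$
\hat\theta_i-\theta_i^\star=Re-R\Delta_i+\sum_{a\in i}\phi(s_a)u_au_a^TX_i^\dagger\xi_i.
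$$

After replacing $e$ by $e'$, the three terms are independent and centered given $X$. Hence

$$
L_i(\hat\theta_i\mid X)=\operatorname{tr}\big(R^2(D+C_i)\big)+\frac{\sigma_i^2}{n_i}\sum_{a\in i}\frac{\phi(s_a)^2}{s_a}+o_P(1).
$$

Equation (10) completes part (a).

**Part (b).** Let $\Pi=I-U_iU_i^T$ and $V=(V_1,\dots,V_m)$. Fine-tuning does not change $\Pi\hat\theta_0$. Keeping only the label noise in (8) therefore gives

$$
L_i(\hat\theta_i\mid X)\ge\frac cd\|\Pi V\|_F^2.\tag{17}
$$

Let $S$ consist of the indices outside client $i$ with $h_a\ge1/2$. We have $\sum_a\min(h_a,1-h_a)\le2\delta d$, and client $i$ has at most $2\varepsilon_id$ indices with $h_a\ge1/2$. Hence $|S|/d\to1$.

Put $K=U_SU_S^T$, so that $K\preceq H$. In law, $K=\sum_jZ_j(Z_j^TZ_j)^{-1}Z_j^T$, where the $Z_j$ are independent $d\times|S_j|$ matrices with $N(0,1/d)$ entries. At most $2d$ of them are nonempty. By (R1), whp,

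$$
c\sum_jZ_jZ_j^T\preceq K\preceq C\sum_jZ_jZ_j^T.
$$

The sum $\sum_jZ_jZ_j^T$ follows the Marchenko–Pastur law with ratio one, whose mass on $[0,x]$ is of order $\sqrt x$. So $K$ has $o_P(d)$ eigenvalues below $\delta^{1/4}$. For fixed small $\eta$, it has at least $c\eta d$ eigenvalues below $\eta^2$ whp, with $c$ independent of $\eta$.

It follows that $G$ is a matrix of norm at most $\delta^{-1/4}$ plus one of rank $o_P(d)$. The matrix $\sum_{h_a<1/2}w_au_au_a^T$ has trace at most $4\delta d$. It is therefore a matrix of norm at most $\delta^{1/2}$ plus one of rank $o(d)$. Client $i$'s remaining terms in $H$ have rank $o(d)$. Expanding $I=GH$ gives

$$
I=V_SU_S^T+E_1+E_2,\qquad\|E_1\|\le\delta^{1/4},\quad\operatorname{rank}E_2=o_P(d).\tag{18}
$$

Let $P$ be the spectral projection of $K$ on $[0,\eta^2]$. It is independent of $U_i$, so (10) gives $\|\Pi P\|_F^2\ge c\eta d$ whp. Also $\|U_S^TP\|\le\eta$.

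Multiply (18) by $\Pi$ on the left and $P$ on the right, and restrict to the kernel of $\Pi E_2P$. The restriction lowers $\|\Pi P\|_F^2$ by at most $\operatorname{rank}E_2$. Thus

$$
\eta\|\Pi V_S\|_F\ge\sqrt{c\eta d}-o_P(\sqrt d).
$$

By (17), the loss is at least $c'/\eta$ whp. Since $\eta$ is arbitrary, it diverges. $\square$

### 5.5 Proof of Corollary 1

We have $1-\delta=d^{-1}\sum h_a^2$. Cauchy–Schwarz gives $\varepsilon_j^2\le1-\delta$, and whp $v\le C(1-\delta)/\delta$. Theorem 1(a) proves the first claim.

For each listed method, (R6) gives $\max w_a/\min w_a\le C$ whp, uniformly in the local step count of FedAvg and the penalty of pFedMe. Hence $1-\delta\le\max h_a\le C\min h_a=O(1/m)$ whp. $\square$

### 5.6 Proof of Theorem 2

Fix a compact interval $I\subset(0,1/\alpha)$ containing a neighborhood of the limiting $[s_-,s_+]$. It contains all eigenvalues whp. There is a constant $k_0$ such that $w(s)=s(1-\alpha s)^{2k}$ decreases on $I$ for every real $k\ge k_0$. By Corollary 1 and passage to subsequences, assume $k\ge k_0$. Put

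$$
t=\frac{2k\alpha}{1-\alpha s_-}=\frac k{k_*}(\kappa n)^{2/3}\ell(m/d).
$$

> **Outline.** Step 1 expresses $\delta$ and $v$ through a rescaled eigenvalue count. Step 2 identifies that count in each regime. Step 3 obtains the remaining values of $\tau$ by monotonicity.

**Step 1.** Suppose that $t\to\infty$ and $s_0=s_-+o(1)$. Suppose also that

$$
M_m(y):=\frac md\,\mathcal N(s_0+y/t)\to M(y)\quad(y\in\mathbb R),\qquad M_m(y)\le Ce^{\vartheta y}\quad(y\ge0).\tag{19}
$$

Here $\vartheta<1$, and $M$ is continuous with $M(-\infty)=0$ and $M(\infty)=\infty$. Define

$$
J_p(z)=\int(1+e^y/z)^{-p}\,dM(y),\qquad p=1,2.
$$

The function $J_1$ increases continuously from $0$ to $\infty$, so $J_1(z_*)=1$ has a unique solution. We claim that

$$
\varepsilon\xrightarrow{p}0,\qquad\delta\xrightarrow{p}\delta_*:=1-J_2(z_*)=z_*J_1'(z_*)>0,\qquad v\xrightarrow{p}\nu(1/\delta_*-1).\tag{20}
$$

The two expressions for $\delta_*$ agree because $zJ_1'=J_1-J_2$.

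To prove the claim, let $h_z(s)=zw(s)/(w(s_0)+zw(s))$ on $I$, and zero elsewhere. The derivative

$$
(\log w)'(s)=\frac1s-\frac{2k\alpha}{1-\alpha s}
$$

decreases on $I$ and equals $-(1+o(1))t$ at points $s_-+o(1)$. So $h_z(s_0+y/t)\to(1+e^y/z)^{-1}$ locally uniformly, and it is at most $ze^{-(1-o(1))y}$ for $y\ge0$. By (19), the sums $S_p(z)=d^{-1}\sum_ah_z(s_a)^p$ satisfy $\mathbb ES_p(z)\to J_p(z)$.

For fixed $\eta>0$, $h_z$ tends to zero uniformly above $s_-+\eta$. By (R6), the largest contribution of a single client to $S_p(z)$ therefore tends to zero in probability. These contributions $A_j$ are i.i.d. in $[0,1]$, so $m\mathbb P(A_1>\eta)\to0$. Truncating them at $\eta$ changes their sum by $o(1)$ in $L^1$, and the truncated sum has variance at most $\eta\,\mathbb ES_p(z)$. Hence $S_p(z)\xrightarrow{p}J_p(z)$.

The leverages are $h_{\hat z}(s_a)$, where $S_1(\hat z)=1$. Monotonicity in $z$ gives $\hat z\xrightarrow{p}z_*$, and with it the first two limits in (20). Eigenvalues outside $[s_--\eta,s_-+\eta]$ contribute $o_P(1)$ to $S_2(\hat z)$. We may therefore replace $s_a$ by $s_-$ in (6), which gives the third limit.

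Whenever (19) holds, Theorem 1(a) now gives the asserted loss with $\Psi=1/\delta_*-1$.

**Step 2.** Let $0<\tau<\infty$, so that $t\to\infty$.

*Case $\mu=0$.* Take $s_0=s_-$. We have $\mathrm{MP}_\gamma(s_-+x)\sim\frac{2\kappa}{3\pi}x^{3/2}$ as $x\downarrow0$, with the bound $Cx^{3/2}$ for all $x\ge0$. Since $t^{3/2}\sim\tau^{3/2}\kappa nm/d$, Lemma 3(a) gives (19) with

$$
M(y)=\frac2{3\pi}(y_+/\tau)^{3/2},\qquad J_1(z)=\frac{f_{3/2}(z)}{2\sqrt\pi\,\tau^{3/2}}.
$$

The identity $zf_{3/2}'=f_{1/2}$ gives $\delta_*=f_{1/2}(z_*)/f_{3/2}(z_*)$. This is (a).

*Case $0<\mu<\infty$.* Take $s_0=s_-$. Parts (a) and (b) of Lemma 3 give (19) with $M(y)=\mu\mathcal A\big(y/(\tau\ell(\mu))\big)$. This is (b).

*Case $\mu=\infty$ and $\tau>1$.* Choose $s_0=s_--x_0$ with $\mathcal N(s_0)=d/m$. The solution $\bar x$ of $\frac23\kappa n\bar x^{3/2}=\log(m/d)$ is moderate. Applying Lemma 3(c) at $(1\pm\eta)\bar x$ shows that $x_0\sim\bar x$. Therefore

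$$
b=\kappa n\sqrt{x_0}\sim(\kappa n)^{2/3}\ell(m/d),\qquad t/b\to\tau.
$$

Lemma 3(c) gives (19) with $M(y)=e^{y/\tau}$, where $\tau>1$ allows $\vartheta<1$. A shift of the integration variable shows that $J_1(z)=z^{1/\tau}J_1(1)$. Thus $\delta_*=1/\tau$ and $\Psi_\infty(\tau)=\tau-1$.

**Step 3.** For fixed eigenvalues in $I$, the number $\delta$ is nonincreasing in $k\ge k_0$. To see this, let $h$ and $h'$ be the leverages for $k<k'$. The ratio of the odds of $h'$ to those of $h$ is proportional to $(1-\alpha s)^{2(k'-k)}$. So $h'-h$ changes sign once, from positive to negative, and it sums to zero. Since $h'+h$ decreases in $s$,

$$
\sum_a(h_a'^2-h_a^2)=\sum_a(h_a'-h_a)(h_a'+h_a)\ge0.
$$

Next we find the endpoint values of $\delta_*$. For $\mu=\infty$, it tends to $1$ as $\tau\downarrow1$ and to $0$ as $\tau\to\infty$. For $\mu<\infty$, write $M(y)=M_0(y/\tau)$, where $M_0$ does not depend on $\tau$.

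As $\tau\downarrow0$, we have $M(1)\to\infty$, which forces $z_*\to0$. Splitting the integral at $y=-1$ gives $J_2(z_*)\le M(-1)+3z_*\to0$. So $\delta_*\to1$.

As $\tau\to\infty$, put $u=\tau^{-1}\log z_*$. The equation $J_1(z_*)=1$ implies $M_0(u)\le2$, so $u$ is bounded above. Then

$$
\delta_*\le\int e^{-\tau|x-u|}\,dM_0(x)\to0,
$$

because $M_0$ has polynomial growth and is uniformly continuous on left half-lines.

Now compare $k$ with fixed multiples of $k_*$. If $\tau=0$, or if $\mu=\infty$ and $\tau\le1$, monotonicity gives $\delta\xrightarrow{p}1$, and Corollary 1 applies. If $\tau=\infty$, it gives $\delta\xrightarrow{p}0$. By symmetry $\varepsilon_i=O_P(1/m)$, so Theorem 1(b) applies. $\square$

### 5.7 Proof of Theorem 3

By Corollary 1 and passage to subsequences, assume $k\to\infty$. Then $w$ is eventually decreasing on a fixed interval that contains all eigenvalues whp.

**Part (a).** Fix a small $\eta>0$, and put $s'=s_-(\gamma_{\min})-\eta$ and $s''=s_-(\gamma_{\max})+\eta$. By (R6), whp no eigenvalue is below $s'$, and every client has at least $c_\eta d$ eigenvalues below $s''$. Since the leverages sum to $d$, this forces $gw(s'')\le C/m$. Therefore

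$$
1-\delta\le\max_ah_a\le gw(s')\le\frac Cm\Big(\frac{1-\alpha s'}{1-\alpha s''}\Big)^{2k}.
$$

The base tends to $\rho$ as $\eta\downarrow0$. For small enough $\eta$ the right side tends to zero, and Corollary 1 applies.

**Part (b).** For an integer $m_0>\gamma_{\min}$, define $s_F$ by $\mathrm{MP}_{\gamma_{\min}}(s_F)=\gamma_{\min}/m_0$. As $m_0\to\infty$, this point decreases to $s_-(\gamma_{\min})$. Since $\liminf k/k_c>1$, we can fix $m_0$ and $s''\in(s_F,s_-(\gamma_{\max}))$ such that

$$
m\,w(s'')/w(s_F)\to0.\tag{21}
$$

For fixed $x$, the function $h^x(s)=w(s)/(w(x)+w(s))$ tends to $\mathbf 1\{s<x\}$, uniformly away from $x$. By (R6), the $m_0$ larger clients contribute

$$
\frac{m_0}{\gamma_{\min}}\mathrm{MP}_{\gamma_{\min}}(x)+o_P(1)
$$

to $d^{-1}\sum_ah^x(s_a)$. Fix a small $\eta>0$. At $x=s_F+\eta$, this contribution alone exceeds one whp. At $x=s_F-\eta$, its limit is below one, and the other clients contribute $o_P(1)$ by (21). Hence, whp,

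$$
h^{s_F-\eta}(s_a)\le h_a\le h^{s_F+\eta}(s_a)\qquad\text{for all }a.
$$

The larger clients thus hold a share at least $1-O(\eta)-o_P(1)$, leaving at most $O(\eta)+o_P(1)$ for all other clients together. Among the larger clients, $h_a(1-h_a)$ tends to zero uniformly except at the $O(\eta d)$ eigenvalues within $2\eta$ of $s_F$.

Letting $\eta\downarrow0$ gives $\delta\xrightarrow{p}0$, and $\varepsilon_i\xrightarrow{p}0$ for each of the other clients. Theorem 1(b) completes the proof. $\square$
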